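\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\dd{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cqfd}{\hfill$\Box$\medskip}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}
\title{\bf Optimal Bregman quantization below the quadratic case: existence and non-existence of optimal quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the existence theorems for $L^r$-optimal Bregman quantizers extend to $0<r<2$. A distribution on an open convex set $U\subset\R^d$ with a finite moment of order $r/2$ has optimal quantizers for every generator of finite distortion if and only if its support is a compact subset of $U$. For one-dimensional, additive and radial generators, we give a necessary and sufficient condition for existence for every distribution of finite distortion. It bounds the order of contact of the generator with its asymptotes and boundary tangents. In any dimension, the boundary assumptions made by Boutoille and Pag\`es for $r\ge2$ remain sufficient exactly down to $r=1$. The levels at which an optimal quantizer exists form an initial segment of the integers when $d=1$, but can form an arbitrary set when $d\ge2$, for instance with the additive Softplus divergence. Finally, we find the critical tail rate for $\log$-concave distributions on the line and the Softplus divergence.
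\end{abstract}

\section{Introduction}

Clustering and vector quantization summarize a distribution by finitely many {\em codewords}, chosen to minimize an expected loss. Since the work of Banerjee et al.~\cite{BMDG}, the loss is often built on the Bregman divergence
\[
\phi_F(\xi,x)=F(\xi)-F(x)-\langle\nabla F(x)\,|\,\xi-x\rangle
\]
of a {\em generator} $F$, that is, a strictly convex ${\cal C}^1$ function on a nonempty open convex set $U\subset\R^d$. Given $r>0$ and a $U$-valued random vector $X$ with distribution $P$, an optimal quantizer at level $n$ is a minimizer over $U^n$ of
\begin{equation}\label{eq:G}
G_n(x_1,\dots,x_n)=\E\,\min_{1\le i\le n}\phi_F(X,x_i)^{r/2}.
\end{equation}
The case $r=2$ is Bregman $k$-means and $r=1$ is its $k$-medians counterpart. Exponents $r<2$ are used to reduce the influence of outliers, see~\cite{KW}.

When the loss is the $r$th power of a norm on $\R^d$, optimal quantizers exist as soon as the distortion is finite (see~\cite{AW,GL}; the situation differs in Banach spaces~\cite{GLP}). A Bregman divergence need not be coercive in its second argument, so codewords may escape to $\partial U$ or to infinity. For $r=2$, Fischer~\cite{Fischer} rules this out by a boundary condition, using a compactification that goes back to Sabin and Gray~\cite{SG}. Boutoille and Pag\`es~\cite[Theorem~5.1]{BP} show that, for $r=2$, no condition on $F$ is needed if $d=1$ or if $U$ is bounded. They also obtain existence for all $r\ge2$ under boundary assumptions recalled in Section~\ref{sec:gen}, see~\cite[Theorem~7.1]{BP}. For $r<2$ they treat the level $n=1$, under further assumptions that include a negative moment of the divergence~\cite[Proposition~7.1$(b)$]{BP}. Their later Zador theorem~\cite{BPZ} covers all $r>0$, but its proof avoids optimal quantizers. We know of no other existence result for Bregman quantizers in the range $0<r<2$, which is the subject of this paper.

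We first ask which distributions have optimal quantizers whatever the generator. Among those with $\E|X|^{r/2}<+\infty$, they are exactly the ones with compact support in $U$ (Theorem~\ref{thm:laws}). For any other one, such as a Gaussian distribution on $\R^d$, we build a smooth Lipschitz generator with no optimal quantizer at any level. In particular the exponent $2$ in~\cite[Theorem~5.1]{BP} cannot be lowered, however light the tails of $P$.

We then ask which generators have optimal quantizers whatever the distribution of finite distortion (Theorem~\ref{thm:gen}). On the line, the only obstruction is that $F$ approaches an affine function
\[
\mbox{at rate }\ o\big(|\xi|^{-\frac r{2-r}}\big)\ \mbox{ at infinity,}\qquad\mbox{or at rate }\ o\big(|\xi-\omega|^{\frac2{2-r}}\big)\ \mbox{ at a finite endpoint }\omega .
\]
The same criterion is exact for additive and radial generators on $\R^d$. For arbitrary generators on $\R^d$ we obtain a necessary condition and a sufficient one, which we do not claim to be equivalent. They are enough to show that the existence claim of~\cite[Theorem~7.1]{BP} extends to $r\ge1$ and to no smaller exponent (Corollary~\ref{cor:BP}).

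Our third result describes how existence depends on the level (Theorem~\ref{thm:levels}). On the line, existence at level $n+1$ implies existence at level $n$. In higher dimension there is no constraint at all. Take for instance $F(u,v)=\log(1+e^u)+\log(1+e^v)$. For every $r<2$ and {\em every} set $A$ of positive integers, some discrete distribution of finite distortion on $\R^2$ has an optimal quantizer at level $n$ if and only if $n\in A$.

Finally, non-existence also occurs for the pairs used in~\cite[Section~8]{BP} to illustrate uniqueness when $r=2$, namely the Softplus divergence and a $\log$-concave distribution on $\R$. We identify a critical exponential tail rate. Above it optimal quantizers exist at all levels, and below it at finitely many levels only (Theorem~\ref{thm:softplus}).

Several tools are borrowed. Viewing codewords as supporting affine functions is the approach of P\"otzelberger and Strasser~\cite{PS} for $r=2$. The descent step in Lemma~\ref{lem:bary} is the Weiszfeld-type reweighting of Kobayashi and Watanabe~\cite[Theorem~1]{KW}, regularized to handle general measures. The perspective transform in Lemma~\ref{lem:flat} is an instance of the scaled Bregman identity of~\cite{NMO}. The exchange in the proof of Theorem~\ref{thm:levels}$(a)$ is the path swapping used for Monge costs, see~\cite{AST}.

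Section~\ref{sec:defs} fixes the notation and Section~\ref{sec:relax} introduces a relaxed problem which always has a solution. The four results above are stated and proved in Sections~\ref{sec:laws} to~\ref{sec:softplus}.

\section{Definitions and background}\label{sec:defs}

Throughout the paper $r\in(0,2)$ is fixed, $\N=\{1,2,\dots\}$, and
\[
\rho=\frac r2\in(0,1),\qquad \gamma=\frac1{1-\rho}=\frac2{2-r},\qquad N(\xi)=1+|\xi|.
\]
Thus $\gamma-1=\frac r{2-r}$ and $\frac\gamma{\gamma-1}=\frac1\rho$. Supports of measures are taken in $\R^d$.

\begin{dfn}[Levels of existence]
A nonzero finite measure $P$ carried by $U$ is {\em admissible} for $F$ if $\int(|\xi|\vee|F(\xi)|)^\rho P(\dd\xi)<+\infty$. This is the moment assumption of~\cite{BP}, and it is what we mean by finite distortion. We then set $G_n^*=\inf_{U^n}G_n$ and
\[
\cE(P,F)=\big\{n\in\N:\ G_n\mbox{ attains its infimum on }U^n\big\}.
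\]
\end{dfn}

The following properties will be used repeatedly.

\medskip\noindent{\bf P1.} {\em Two inequalities.} For $A>0$ and $B\ge0$,
\[
A^\rho-B^\rho\le(A-B)_+^\rho\qquad\mbox{and}\qquad A^\rho-B^\rho\le(A-B)_+\,A^{\rho-1}.
\]

\noindent{\bf P2.} {\em Monotonicity.} If $d=1$, the function $x\mapsto\phi_F(\xi,x)$ decreases on the left of $\xi$ and increases on its right~\cite[Lemma~4.1]{BP}.

\medskip\noindent{\bf P3.} {\em Continuity.} By dominated convergence, $G_n$ is continuous on $U^n$. Taking as codewords the first $n$ terms of a dense sequence shows that $G_n^*\to0$.

\medskip\noindent{\bf P4.} {\em Invariance.} The problem is unchanged if an affine function is added to $F$, if an invertible affine change of variable is made, or if $P$ is multiplied by a positive constant. We will not normalize the measures that we construct.

\section{From codewords to affine minorants}\label{sec:relax}

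We equip the space of affine functions on $\R^d$ with the norm $\|a\|=\sup_{\R^d}|a|/N$. Let $\cL$ be the closed convex set of affine functions $\ell$ such that $\ell\le F$ on $U$. Let $\ell_x=F-\phi_F(\cdot,x)$ be the tangent at $x$ and $\cT=\{\ell_x,\,x\in U\}$. Since $F$ is differentiable, any $\ell\in\cL\setminus\cT$ satisfies $\ell<F$ on $U$.

We call {\em ideal codewords} the elements of $\overline\cT\setminus\cT$. Each of them is a limit of tangents $\ell_{x_k}$, where $x_k$ tends to a point of $\partial U$ or to infinity. For an admissible measure $Q$ and $\ell,\ell_1,\dots,\ell_n\in\cL$, set
\[
J_Q(\ell)=\int(F-\ell)^\rho\,\dd Q,\qquad \overline G_n(\ell_1,\dots,\ell_n)=\int\min_i(F-\ell_i)^\rho\,\dd P .
\]
By {\em cells} of $(\ell_1,\dots,\ell_n)$ we mean any Borel partition $(C_i)$ of $U$ such that the minimum is attained by the index $i$ on $C_i$.

\begin{lem}[Reweighted barycenter]\label{lem:bary}
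Let $Q$ be admissible and carried by a closed convex set $H$, and let $\ell\in\cL$.

\smallskip\noindent $(a)$ One has $\inf_{x\in H\cap U}J_Q(\ell_x)\le J_Q(\ell)$.

\smallskip\noindent $(b)$ If $\ell<F$ on $H\cap U$ and $\int N(F-\ell)^{\rho-1}\dd Q<+\infty$, then $J_Q(\ell_x)<J_Q(\ell)$ for some $x\in H\cap U$.
\end{lem}

\noindent{\em Proof.} Let $w=(F-\ell+\ve N)^{\rho-1}$, with $\ve>0$ in $(a)$ and $\ve=0$ in $(b)$. In both cases $\int Nw\,\dd Q<+\infty$, since $Nw\le\ve^{\rho-1}N^\rho$ when $\ve>0$. The barycenter $x$ of $w\cdot Q$ lies in $H$, and in the open convex set $U$. As $\ell-\ell_x$ is affine, the concavity of $t\mapsto t^\rho$ gives
\[
J_Q(\ell_x)\le\int(F-\ell_x+\ve N)^\rho\dd Q\le\int(F-\ell+\ve N)^\rho\dd Q+\rho\,\big(\ell(x)-F(x)\big)\int w\,\dd Q .
\]
The last term is nonpositive, and it is negative in case $(b)$. In case $(a)$, let $\ve\to0$.\cqfd

\begin{prop}[The relaxed problem]\label{prop:relax}
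Let $P$ be admissible and let $H$ be the closed convex hull of its support.

\smallskip\noindent $(a)$ For every $n$, $\ \displaystyle G_n^*=\inf_{(H\cap U)^n}G_n=\min_{\cL^n}\overline G_n=\min_{\overline\cT^n}\overline G_n$.

\smallskip\noindent $(b)$ If the support of $P$ is a compact subset of $U$, then $\cE(P,F)=\N$.

\smallskip\noindent $(c)$ Assume that the support of $P$ is infinite. If $(\ell_1,\dots,\ell_n)$ minimizes $\overline G_n$, then each restriction $Q_i$ of $P$ to a cell is nonzero and $\ell_i$ minimizes $J_{Q_i}$ over $\cL$. Every optimal quantizer lies in $H^n$.
\end{prop}

\noindent{\em Proof.} $(a)$ Lemma~\ref{lem:bary}$(a)$, applied on each cell of positive mass, shows that the four infima coincide. Consider a minimizing sequence in $\cT^n$. Along a subsequence, each component $\ell^k$ either converges in $\overline\cT$, or satisfies $\|\ell^k\|\to+\infty$ and $\ell^k/\|\ell^k\|\to a\ne0$. In the second case $a\le0$ on the open set $U$, hence $a<0$ on $U$ and $F-\ell^k\to+\infty$ pointwise. By Fatou's lemma, some components converge and their limits alone have distortion at most $G_n^*$.

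\smallskip\noindent $(b)$ In this case $H$ is a compact subset of $U$, and we use $(a)$ and {\bf P3}.

\smallskip\noindent $(c)$ The continuous function $\min_i(F-\ell_i)$ has at most $n$ zeros in $U$. Adding the tangent at a point of the support where it is positive shows that $G^*_{n+1}<G^*_n$. This holds for every $n$, so no cell of a minimizer is negligible. The minimality of $\ell_i$ for $J_{Q_i}$ is clear. Finally, let $x\in U\setminus H$. The convex function $\phi_F(\cdot,x)$ vanishes only at $x$, so it is at least $cN$ on $H\cap U$ for some $c>0$. By Lemma~\ref{lem:bary}$(b)$, $\ell_x$ minimizes no $J_{Q_i}$.\cqfd

\noindent{\bf Remark.} It is asked in~\cite[Section~3.2]{BP} whether confining the codewords to the convex hull of the support changes the quantization error when $d\ge2$. For the closed convex hull, Claim $(a)$ shows that it does not. The proof also works for $r=2$.

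\medskip
All our non-existence results come from replacing a codeword by an ideal one. The next lemma does so at all levels at once.

\begin{lem}[Replacement]\label{lem:replace}
Assume that the generator reads $F=f\circ\kappa$, where $f$ is a positive decreasing generator on an open interval $I$ and $\kappa:U\to I$ is concave and ${\cal C}^1$. Let $x\in U^n$ be such that $s:=\kappa(x_n)=\max_i\kappa(x_i)$. When $\ell_{x_n}$ is replaced by $0\in\cL$, the loss $\min_i(F-\ell_{x_i})^\rho$ at any $\xi\in U$ decreases by at least the signed quantity
\[
\phi_f(\kappa(\xi),s)^\rho-f(\kappa(\xi))^\rho .
\]
Consequently $x$ is not optimal if the integral $\Delta(s)$ of this quantity with respect to $P$ is positive.
\end{lem}

\noindent{\em Proof.} Since $f'<0$ and $\kappa$ is concave,
\[
\phi_F(\xi,x_i)-\phi_f(\kappa(\xi),\kappa(x_i))=f'(\kappa(x_i))\big(\kappa(\xi)-\kappa(x_i)-\langle\nabla\kappa(x_i)\,|\,\xi-x_i\rangle\big)\ge0 .
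\]
The new loss is at most $f(\kappa(\xi))^\rho$. The old loss is at least $\phi_f(\kappa(\xi),s)^\rho$ if $x_n$ is a nearest codeword of $\xi$, and also, by {\bf P2}, if $\kappa(\xi)\ge s$. In the remaining case the loss does not increase. The displayed quantity is then negative, because the tangent of $f$ at $s$ is positive on the left of $s$. The last claim follows from Proposition~\ref{prop:relax}$(a)$.\cqfd

\section{Existence for every generator: only compact supports}\label{sec:laws}

\begin{thm}\label{thm:laws}
Let $0<r<2$ and let $P$ be a distribution carried by an open convex set $U\subset\R^d$, with $\int|\xi|^{r/2}P(\dd\xi)<+\infty$.

\smallskip\noindent $(a)$ If the support of $P$ is a compact subset of $U$, then $\cE(P,F)=\N$ for every generator $F$ on $U$.

\smallskip\noindent $(b)$ Otherwise there exists a Lipschitz ${\cal C}^\infty$ generator $F$ on $U$, with positive definite Hessian, such that $\cE(P,F)=\varnothing$.
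\end{thm}

\noindent{\bf Remarks.} $\bullet$ In $(b)$, $P$ is admissible since $F$ is Lipschitz. If $P$ has a first moment and $d=1$ or $U$ is bounded, the same pair $(P,F)$ has optimal quantizers at every level for the exponent $2$, by~\cite[Theorem~5.1]{BP}.

\smallskip\noindent $\bullet$ The case $U=\R^d$ shows that the failure does not merely come from leaving out the boundary of $U$.

\medskip\noindent{\bf Practitioner's corner.} Claim $(a)$ covers empirical measures, so non-existence is never seen on a fixed data set. However, if $n\notin\cE(P,F)$, any sequence of quantizers whose distortions for $P$ tend to $G_n^*$ leaves every compact subset of $U^n$.

\medskip\noindent{\em Proof.} Claim $(a)$ is Proposition~\ref{prop:relax}$(b)$. We prove $(b)$.

\smallskip\noindent{\sc Step 1} {\em (Reduction to the line).} If the support contains a point $\bar x\in\partial U$, set $\kappa(\xi)=-\sqrt{1+|\xi-\bar x|^2}$ and $\omega=-1$. Otherwise it contains points $\xi_k$ with $|\xi_k|\to+\infty$ and $\xi_k/|\xi_k|\to e$. We then set $\kappa(\xi)=2\langle e\,|\,\xi\rangle-\sqrt{1+|\xi|^2}$ and $\omega=+\infty$.

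In both cases $\kappa$ is smooth and Lipschitz, has a negative definite Hessian and maps $U$ into $I=(-\infty,\omega)$. The variable $Y=\kappa(X)$ satisfies $\E|Y|^\rho<+\infty$ and $\P(Y>s)>0$ for every $s\in I$.

Let $q$ be a smooth positive function on $I$, integrable near $-\infty$ and bounded away from $0$ near $\omega$. Set
\[
\sigma(s)=\exp\Big(-\int_{-\infty}^sq\Big),\qquad f(s)=\int_s^\omega\sigma,\qquad F=f\circ\kappa .
\]
Then $f>0$, $-1<f'<0$ and $f''=q\sigma>0$, so $F$ has the required regularity. By Lemma~\ref{lem:replace} it suffices to choose $q$ so that $\E\,D(Y,s)>0$ for every $s\in I$, where
\[
D(y,s)=\frac{\phi_f(y,s)^\rho-f(y)^\rho}{\sigma(s)^\rho}.
\]

\noindent{\sc Step 2} {\em (A lower bound).} The tangent of $f$ at $s$ is $y\mapsto\sigma(s)(z(s)-y)$, where $z(s)=s+f(s)/\sigma(s)$. The function $z$ increases, since $z'=ff''/\sigma^2$. By {\bf P1},
\begin{equation}\label{eq:D1}
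D(y,s)\ge-(z(s)-y)_+^\rho .
\end{equation}
Let $\delta>0$ and $L\ge1/\delta$, and assume that $q\ge L$ on $[s-\delta,\omega)$. Then $f(s)\le\delta\sigma(s)$, so $z(s)\le s+\delta$. We distinguish three ranges of $y$.
\begin{itemize}
\item If $y\ge s$, then $\phi_f(y,s)\ge\sigma(s)(y-s-\delta)_+$ and $f(y)\le\delta\sigma(s)$. Hence $D(y,s)\ge(y-s)^\rho-2\delta^\rho$.
\item If $s-2\delta<y<s$, then $D(y,s)\ge-3\delta^\rho$ by~\eqref{eq:D1}.
\item If $y\le s-2\delta$, the tangent is at most $2\sigma(s)(s-y)$, whereas $f(y)\ge\int_y^{s-\delta}\sigma\ge\frac12e^{\delta L}\sigma(s)(s-y)$. The second inequality of {\bf P1} gives $D(y,s)\ge-4e^{-(1-\rho)\delta L}(s-y)^\rho$.
\end{itemize}
Therefore
\begin{equation}\label{eq:D2}
\E\,D(Y,s)\ge\E(Y-s)_+^\rho-3\delta^\rho-4e^{-(1-\rho)\delta L}\,\E(s-Y)_+^\rho .
\end{equation}

\noindent{\sc Step 3} {\em (Choice of $q$).} Take $s_1$ so close to $-\infty$ that
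\begin{equation}\label{eq:s1}
\tfrac12\,\P(Y\ge s_1+2)>\E(s_1+1-Y)_+^\rho,
\end{equation}
and complete it into a sequence $s_0<s_1<s_2<\cdots$ tending to $\omega$. For $j\ge1$, choose first $\delta_j\le s_j-s_{j-1}$ small, with $\delta_j^\rho\le\frac12$, and then $L_j\ge1/\delta_j$ large, so that
\[
3\delta_j^\rho+4e^{-(1-\rho)\delta_jL_j}\,\E(s_{j+1}-Y)_+^\rho<\E(Y-s_{j+1})_+^\rho .
\]
We require $q\ge L_j$ on $[s_{j-1},\omega)$ for every $j$. These are locally finitely many constraints, so such a $q$ exists. By~\eqref{eq:D2}, $\E\,D(Y,s)>0$ on each $[s_j,s_{j+1}]$, $j\ge1$.

Let now $s\le s_1$, so that $z(s)\le z(s_1)\le s_1+1$. For $y\ge s_1+2$ we have $\phi_f(y,s)\ge\sigma(s)$ and $f(y)\le f(s_1)\le\delta_1\sigma(s)$, hence $D(y,s)\ge\frac12$. Using~\eqref{eq:D1} for the other values of $y$, we get $\E\,D(Y,s)>0$ from~\eqref{eq:s1}.\cqfd

\section{Existence for every distribution: the order of contact}\label{sec:gen}

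\subsection{Main results}

\begin{dfn}[Flat ends]
Let $f$ be a generator on an open interval. An endpoint $\omega\in[-\infty,+\infty]$ of this interval is an {\em $r$-flat end} if, for some affine function $a$, as $\xi\to\omega$,
\[
f(\xi)-a(\xi)=\begin{cases}o\big(|\xi-\omega|^{\frac2{2-r}}\big)&\mbox{if $\omega$ is finite,}\\[2pt] o\big(|\xi|^{-\frac r{2-r}}\big)&\mbox{if $\omega$ is infinite.}\end{cases}
\]
A generator on $U\subset\R^d$ has an $r$-flat end if its restriction to some line meeting $U$ has one.
\end{dfn}

Our sufficient condition says that each ideal codeword can be raised at a small cost:
\begin{equation}\tag{${\rm H}_r$}\label{eq:H}
\begin{array}{c}\mbox{for every ideal codeword $\ell$ there is an affine function $b$, positive on $U$,}\\[2pt] \mbox{such that }\ \displaystyle\liminf_{t\downarrow0}\ t^{-2/r}\,{\rm dist}(\ell+tb,\cL)<+\infty .\end{array}
\end{equation}
We call $F$ {\em additive} if $F(\xi)=\sum_if_i(\xi_i)$ on a product of intervals, and {\em radial} if $F(\xi)=f(|\xi|)$ on $\R^d$ or on a ball centered at $0$.

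\begin{thm}\label{thm:gen}
Let $0<r<2$ and let $F$ be a generator on $U\subset\R^d$.

\smallskip\noindent $(a)$ If \eqref{eq:H} holds, then $\cE(P,F)=\N$ for every admissible $P$.

\smallskip\noindent $(b)$ If $F$ has an $r$-flat end, then $\cE(P,F)=\varnothing$ for some admissible discrete $P$.

\smallskip\noindent $(c)$ If $d=1$, or if $F$ is additive or radial, the following are equivalent:

$(i)$ $\cE(P,F)=\N$ for every admissible $P$;

$(ii)$ $\cE(P,F)\ne\varnothing$ for every admissible $P$;

$(iii)$ $F$ has no $r$-flat end;

$(iv)$ \eqref{eq:H} holds.

\smallskip\noindent It suffices to test $(iii)$ on the functions $f_i$ in the additive case, and on one diameter in the radial case.
\end{thm}

The assumptions of~\cite[Theorem~7.1]{BP} are the following. The generator is ${\cal C}^2$ with positive definite Hessian, and every $\bar x\in\partial U$ satisfies one of the two conditions
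\begin{align}
&\nabla^2F\mbox{ has a positive definite limit at }\bar x,\label{eq:BP1}\\
&\liminf_{x\to\bar x}\phi_F(\xi,x)=\sup_{x\in U}\phi_F(\xi,x)\quad\mbox{for every }\xi\in U.\label{eq:BP2}
\end{align}
If $U$ is unbounded, \eqref{eq:BP2} is also required at $\bar x=\infty$.

\begin{cor}\label{cor:BP}
Let $F$ satisfy these assumptions. If $1\le r<2$, then $\cE(P,F)=\N$ for every admissible $P$. If $0<r<1$, this conclusion holds if and only if no point of $\partial U$ satisfies~\eqref{eq:BP1}.
\end{cor}

\noindent{\bf Examples.} The table gives the exact set of exponents $r\in(0,2)$ for which every admissible distribution has optimal quantizers. For an additive generator, one intersects the sets given by its marginals.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
Divergence&$F(x)$&$U$&Exponents\\\hline
Kullback--Leibler&$x\log x$&$(0,+\infty)$&all\\
Itakura--Saito&$-\log x$&$(0,+\infty)$&all\\
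Logistic&$x\log x+(1-x)\log(1-x)$&$(0,1)$&all\\
Norm-like&$x^a$, $a>1$&$(0,+\infty)$&$r\ge2-2/a$\\
Negative power&$x^{-a}$, $a>0$&$(0,+\infty)$&$r\ge2a/(a+1)$\\
Smoothed norm&$\sqrt{1+|x|^2}$&$\R^d$&$r\ge1$\\
Softplus, soft butterfly&$\log(1+e^{x})$, $\ \log\cosh x$&$\R$&none\\
Exponential&$e^{x}$&$\R$&none
\end{tabular}
\end{center}

\subsection{A distribution attracted by a flat end}

By {\bf P4} we may assume that a given flat end $\omega$ is the right endpoint and that $a=0$. Then $f$ and $f'$ tend to $0$ at $\omega$, so $f$ is positive and decreasing.

\begin{lem}\label{lem:flat}
Let $f$ be a generator on $I$ with an $r$-flat end $\omega$, normalized as above, and let $c\in I$. There is an admissible measure $P_0$, carried by a sequence in $(c,\omega)$ tending to $\omega$, such that
\[
\int\big(\phi_f(\xi,x)^\rho-f(\xi)^\rho\big)P_0(\dd\xi)>0\qquad\mbox{for every }x\in I .
\]
\end{lem}

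\noindent{\em Proof.} {\sc Step 1} {\em (A common form for both kinds of ends).} By {\bf P2} it suffices to deal with $x\ge c$. We may assume that $[c,\omega)$ is $[-1,0)$ or $[1,+\infty)$. For $y\in(0,1]$, set $g(y)=f(-y)$ in the first case and $g(y)=yf(1/y)$ in the second. Both transformations map tangents to tangents. Hence $g$ is strictly convex and, respectively,
\[
\phi_f(-y,-s)=\phi_g(y,s),\qquad \phi_f(1/y,1/s)=\phi_g(y,s)/y .
\]
In both cases $0<g(y)=o(y^\gamma)$, so $g'>0$ and $g'(0+)=0$. Set
\[
\eta(s)=sg'(s)-g(s)>0,\qquad D(y,s)=\frac{\phi_g(y,s)^\rho-g(y)^\rho}{\eta(s)^\rho},\qquad m_j=(9/10)^j .
\]
We will find $y_j\downarrow0$ in $(0,1)$ such that $\sum_jm_jD(y_j,s)>0$ for every $s\in(0,1]$. Then $P_0=\sum m_j\delta_{-y_j}$, respectively $P_0=\sum m_jy_j^\rho\,\delta_{1/y_j}$, is admissible and has the required property.

\smallskip\noindent{\sc Step 2} {\em (Three estimates).} Call $y$ a {\em record point} if $g(z)z^{-\gamma}\le g(y)y^{-\gamma}$ for all $z\le y$. There are arbitrarily small record points, since $g(z)z^{-\gamma}$ is positive, continuous and tends to $0$. We claim that

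\smallskip
$(i)$ $D(y,s)\to1$ as $y\to0$, uniformly for $s$ in compact subsets of $(0,1]$;

$(ii)$ $\liminf_{s\to0}D(y,s)\ge0$ for every $y$;

$(iii)$ $D(y,s)\ge-2$ for every $s$, if $y$ is a record point.

\smallskip\noindent The tangent of $g$ at $s$ is $y\mapsto ty-\eta(s)$, with $t=g'(s)$. This gives $(i)$ and, by {\bf P1},
\begin{equation}\label{eq:D3}
-D(y,s)\le t\,y\,g(y)^{\rho-1}\eta(s)^{-\rho}.
\end{equation}
Assume that $g(z)\le\ve z^\gamma$ on $(0,\bar y]$ and that $t\le2\ve\bar y^{\gamma-1}$. At the point $z=(t/2\ve)^{1/(\gamma-1)}\le\bar y$ we get $\eta(s)\ge tz-g(z)\ge tz/2$, that is
\begin{equation}\label{eq:slope}
t\le2\,\ve^{1-\rho}\,\eta(s)^\rho .
\end{equation}
As $\ve$ may be taken arbitrarily small, $g'(s)=o(\eta(s)^\rho)$ when $s\to0$, and $(ii)$ follows from~\eqref{eq:D3}.

For $(iii)$, take $\bar y=y$ and $\ve=g(y)y^{-\gamma}$. If $t\le2g(y)/y$, then~\eqref{eq:D3} and~\eqref{eq:slope} give $-D(y,s)\le2$. If not, $\eta(s)\ge ty-g(y)>g(y)$, so that $-D(y,s)\le1$.

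\smallskip\noindent{\sc Step 3} {\em (Construction).} Set $s_0=y_0=1$. For $j\ge1$, use $(i)$ to choose a record point $y_j<y_{j-1}/2$ such that $D(y_j,\cdot)\ge\frac12$ on $[s_{j-1},1]$. Then use $(ii)$ to choose $s_j<s_{j-1}/2$ such that $\sum_{i\le j}m_iD(y_i,\cdot)\ge-m_{j+1}$ on $(0,s_j]$. For $s\in(s_j,s_{j-1}]$, we separate the indices $i<j$, $i=j$ and $i>j$ and obtain
\[
\sum_im_iD(y_i,s)\ge-m_j-2m_j+\tfrac12\sum_{i>j}m_i=\tfrac32\,m_j>0 .
\]
\cqfd

\subsection{Proofs of Theorem~\ref{thm:gen} and Corollary~\ref{cor:BP}}

\noindent{\em Proof of Theorem~\ref{thm:gen}.} $(a)$ By Proposition~\ref{prop:relax}, it suffices to show that an ideal codeword $\ell$ minimizes $J_Q$ over $\cL$ for no admissible $Q$. Condition~\eqref{eq:H} provides $t_k\downarrow0$ and $\ell^k=\ell+t_kb+e_k\in\cL$ with $|e_k|\le Ct_k^{1/\rho}N$. As $b>0$, {\bf P1} yields
\[
\frac{(F-\ell^k)^\rho-(F-\ell)^\rho}{t_k}\le\frac{|e_k|^\rho}{t_k}\le C^\rho N^\rho\in L^1(Q).
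\]
Since $F>\ell$ and $e_k=o(t_k)$, the left-hand side tends pointwise on $U$ to $-\rho\,b\,(F-\ell)^{\rho-1}<0$. By Fatou's lemma, $J_Q(\ell^k)<J_Q(\ell)$ for large $k$.

\smallskip\noindent $(b)$ Let $f$ be a restriction of $F$ to a line which has an $r$-flat end, and put on this line the measure $P_0$ of Lemma~\ref{lem:flat}. By Proposition~\ref{prop:relax}$(c)$, an optimal quantizer would lie on the line, hence would be optimal for $f$. This is excluded by Lemma~\ref{lem:replace}, with $\kappa$ the identity.

\smallskip\noindent $(c)$ Only $(iii)\Rightarrow(iv)$ remains to be proved.

\smallskip\noindent$\rhd$ {\em Dimension one.} Write $F=f$ and $U=I$. Up to a reflection and the subtraction of $\ell$, the ideal codeword is $0=\lim\ell_{x_k}$, where $x_k$ tends to the right endpoint $\omega$. Then $f$ is positive and decreasing.

If $\omega$ is finite, then $f(\omega-)=\lim\ell_{x_k}(x_k)=0$. As $\omega$ is not flat, $f(\omega-y_k)\ge cy_k^\gamma$ for some $c>0$ and $y_k\downarrow0$. Set $t_k=cy_k^{\gamma-1}$. Since $f(\omega-y)/y$ is nondecreasing in $y$, the function $\xi\mapsto t_k(\omega-\xi)-t_ky_k$ belongs to $\cL$. Moreover $t_ky_k=O(t_k^{1/\rho})$, so \eqref{eq:H} holds with $b(\xi)=\omega-\xi$.

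If $\omega=+\infty$, we may assume that $0\in I$. Now $f(y_k)\ge t_k:=cy_k^{1-\gamma}$ for some $c>0$ and $y_k\to+\infty$. The function $\xi\mapsto t_k(1-\xi/y_k)$ lies below $f$ on $[0,+\infty)$. For large $k$ it lies below the tangent $\ell_0$ on $(-\infty,0]$, so it belongs to $\cL$. Moreover $t_k/y_k=O(t_k^{1/\rho})$, so \eqref{eq:H} holds with $b=1$.

\smallskip\noindent$\rhd$ {\em Additive case.} A tangent of $F$ is a sum of tangents of the $f_i$. Along a convergent sequence of such sums, the slopes converge. The values of the summands at a fixed point of $U$ are bounded above and have a convergent sum, hence are bounded. An ideal codeword therefore reads $\sum_i\ell_i(\xi_i)$, where each $\ell_i$ is a limit of tangents of $f_i$ and at least one $\ell_i$ is ideal. We apply the one-dimensional perturbation to that term.

\smallskip\noindent$\rhd$ {\em Radial case.} Let $f$ be the even restriction of $F$ to a diameter. The tangents of $F$ are the functions $m(\langle e\,|\,\cdot\rangle)$, where $|e|=1$ and $m$ is a tangent of $f$. Hence an ideal codeword has the same form with $m$ ideal. Any affine minorant $m'$ of $f$ satisfies $m'(\langle e\,|\,\xi\rangle)\le f(\langle e\,|\,\xi\rangle)\le F(\xi)$, so the one-dimensional perturbation applies again.\cqfd

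\noindent{\em Proof of Corollary~\ref{cor:BP}.} Let $\ell=\lim\ell_{x_k}$ be an ideal codeword, with $x_k\to\bar x\in\partial U\cup\{\infty\}$.

If $\bar x$ satisfies~\eqref{eq:BP2}, fix $x_0\in U$. Then $F-\ell\ge\phi_F(\cdot,x_0)$, so $b=\ell_{x_0}-\ell$ is nonnegative on $U$. It is nonzero, hence positive on $U$, and $\ell+tb\in\cL$ for $t\in[0,1]$. Thus $\ell$ satisfies the requirement of~\eqref{eq:H} for every $r$.

If $\bar x$ satisfies~\eqref{eq:BP1}, the tangents $\ell_x$ converge as $x\to\bar x$. By Taylor's formula there are $c,C,\delta>0$ such that their limit $\ell$ satisfies
\begin{equation}\label{eq:quad}
c\,|\xi-\bar x|^2\le F(\xi)-\ell(\xi)\le C\,|\xi-\bar x|^2\qquad\mbox{for }\xi\in U,\ |\xi-\bar x|\le\delta .
\end{equation}
By convexity, $F-\ell\ge c\delta|\cdot-\bar x|$ on the rest of $U$. A supporting hyperplane of $U$ at $\bar x$ provides an affine $b$ with $0<b\le|\cdot-\bar x|$ on $U$. Then $\ell+tb-t^2/(4c)\in\cL$ for $0<t\le c\delta$, which is enough when $r\ge1$.

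When $r<1$ we have $\gamma<2$. The upper bound in~\eqref{eq:quad} then shows that any $\bar x\in\partial U$ satisfying~\eqref{eq:BP1} is an $r$-flat end of the lines through $\bar x$ that meet $U$. We conclude by Theorem~\ref{thm:gen}$(a)$ and $(b)$.\cqfd

\section{The set of levels: dimension $d=1$ versus $d\ge2$}\label{sec:levels}

\subsection{Main result}

By {\em initial segments} we mean $\varnothing$, the sets $\{1,\dots,m\}$ and $\N$.

\begin{thm}\label{thm:levels}
Let $0<r<2$.

\smallskip\noindent $(a)$ If $d=1$, then $\cE(P,F)$ is an initial segment for every generator $F$ and every admissible $P$. If $F$ has an $r$-flat end, every initial segment is obtained for some $P$.

\smallskip\noindent $(b)$ Let $d\ge2$ and $F(u,v)=f(u)+k(v)$ on $I\times V$. Here $k$ is any generator on $V\subset\R^{d-1}$, and $f$ is a generator on an interval $I$ unbounded above. Assume that, for some $a>0$ and all large $u$, $f$ is ${\cal C}^2$ and $e^{au}f''(u)$ lies between two positive constants. Then, for every $A\subset\N$, there is an admissible discrete distribution $P$ such that $\cE(P,F)=A$.
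\end{thm}

\noindent{\bf Remark.} Up to a reflection, Claim $(b)$ covers the additive Softplus, soft norm and additive exponential divergences of~\cite{BP}.

\subsection{Proof in dimension one}

We identify an ideal codeword with the endpoint $\omega$ it comes from, and write $\phi_F(\xi,\omega)=\lim_{x\to\omega}\phi_F(\xi,x)$. Property {\bf P2} still holds with these additional codewords.

\smallskip\noindent{\sc Step 1} {\em (From level $n+1$ to level $n$).} Let $y_1\le\dots\le y_{n+1}$ be an optimal quantizer and let $x_1\le\dots\le x_n$ be a minimizer of $\overline G_n$ in $\overline\cT^n$. Assume that $x_n$ is the right endpoint $\omega$. Let $i<n$ be the largest index such that $x_i\le y_{i+1}$, with $i=0$ if there is none. Then $x_{i+1}>y_{i+2}$. Set
\[
x'=(x_1,\dots,x_i,y_{i+2},\dots,y_{n+1}),\qquad y'=(y_1,\dots,y_{i+1},x_{i+1},\dots,x_n).
\]
These tuples have $n$ and $n+1$ components. Fix $\xi$, and let $A$, $B$, $a$, $b$ be the minima of $\phi_F(\xi,\cdot)^\rho$ over $(x_j)_{j\le i}$, $(x_j)_{j>i}$, $(y_j)_{j\le i+1}$, $(y_j)_{j>i+1}$ respectively, with $\min\varnothing=+\infty$.

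By {\bf P2}, $a\le b\le B$ if $\xi\le y_{i+1}$, and $b\le a\le A$ if $\xi\ge y_{i+2}$. In between, $a\le A$ and $b\le B$, so one of these two chains holds again. Each of them implies
\[
A\wedge b+a\wedge B\le A\wedge B+a\wedge b .
\]
Integrating gives $\overline G_n(x')+\overline G_{n+1}(y')\le G_n^*+G_{n+1}^*$. Thus $x'$ is a minimizer, and it does not contain $\omega$. The symmetric exchange, applied to $x'$ and $y$, removes the left endpoint if necessary. Hence $n\in\cE(P,F)$.

\smallskip\noindent{\sc Step 2} {\em (All initial segments occur).} A Dirac mass gives $\N$, and Theorem~\ref{thm:gen}$(b)$ gives $\varnothing$. Let $m\in\N$, normalize the flat end $\omega$ as in Lemma~\ref{lem:flat}, and fix $u_1<\dots<u_m<c$ in $U$. Set $P=\sum_{j\le m}\delta_{u_j}+\ve P_0$, so that $G_{m+1}^*\le G_m^*=O(\ve)$. Fix disjoint open intervals $W_j\subset U\cap(-\infty,c)$ with $u_j\in W_j$.

For small $\ve$, in any minimizer of $\overline G_m$ on $\overline\cT^m$ or of $\overline G_{m+1}$ on $\overline\cT^{m+1}$, a nearest codeword $x_j$ of $u_j$ lies in $W_j$. At level $m$ there is no other codeword, so $m\in\cE(P,F)$.

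Suppose that an optimal quantizer exists at level $m+1$, and let $x_{m+1}$ be its remaining codeword. Break ties in favour of $x_1,\dots,x_m$. The cell of $x_{m+1}$ has positive mass and contains no $u_j$, so it meets $(c,\omega)$. By {\bf P2}, $x_{m+1}$ is the largest codeword. Replacing it by $\omega$ does not increase the loss at the $u_j$, and strictly decreases the distortion of $P_0$ by Lemmas~\ref{lem:replace} and~\ref{lem:flat}. This is a contradiction, so $\cE(P,F)=\{1,\dots,m\}$ by Step~1.\cqfd

\subsection{Proof in higher dimension}

The distribution will have atoms $z_j=(u_j,v_j)$ going to infinity very fast. At level $n$, one codeword will serve all the atoms $z_j$, $j\ge n$, and a single ratio $\theta_n$ will decide whether it escapes. The second coordinate prevents the other ratios from interfering.

\smallskip\noindent{\sc Step 1} {\em (Construction).} By {\bf P4} we may assume that $[0,+\infty)\subset I$, and that $e^uf(u)$, $-e^uf'(u)$ and $e^uf''(u)$ lie between two positive constants for $u\ge0$. In this proof $\ell_x$ denotes the tangent of $f$ at $x$.

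Fix a closed ball $B\subset V$ and distinct points $v_j\in B$ converging to a point different from all of them. By compactness there are numbers $\epsilon_n>0$ such that
\begin{equation}\label{eq:sep}
\phi_k(v_i,w)\vee\phi_k(v_j,w)\ge\epsilon_n\qquad\mbox{for }i\le n,\ j\ne i,\ w\in B .
\end{equation}
Below, $c$, $C$ and $C_0$ are positive constants depending only on $f$, $k$, $B$ and $r$. Let $M\ge2$ be large in terms of these constants, and let $\beta=(1-\rho)/2$. We set $P=\sum_{j\ge1}p_j\delta_{z_j}$, where
\[
p_1=1,\qquad p_{j+1}u_{j+1}^\rho=\theta_jp_j,\qquad \theta_j=\begin{cases}1/M&\mbox{if }j\in A,\\ M&\mbox{if }j\notin A.\end{cases}
\]
The increasing sequence $(u_j)$ is chosen recursively, each $u_j$ being large enough in terms of $M$, $\epsilon_j$ and $u_1,\dots,u_{j-1}$. We require in particular
\begin{equation}\label{eq:growth}
u_{j+1}^\rho\ge M^2e^{\rho u_j},\qquad p_j\,u_{j+1}^\beta\ge M^2e^{u_j},
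\end{equation}
and that, for all $u\ge u_1$,
\begin{equation}\label{eq:u1}
\log u\le u^\beta\le u/3,\qquad u^{-\rho}\exp(\beta u^\beta)\ge Mu^\beta .
\end{equation}
The first condition in~\eqref{eq:growth} gives $p_{j+1}\le p_je^{-\rho u_j}/M\le p_j/2$, and then
\begin{equation}\label{eq:tails}
\sum_{j>n}p_j\le\frac2M\,p_ne^{-\rho u_n},\qquad\sum_{j>n}p_ju_j^\rho\le\theta_np_n+2Mp_{n+1}\le2\theta_np_n .
\end{equation}
In particular $P$ is admissible.

Set $\phi_f(u,+\infty)=f(u)$. As $\ell_x\to0$ when $x\to+\infty$, this extends $G_n$ continuously to the compact set $([0,+\infty]\times B)^n$. By Proposition~\ref{prop:relax}, its minimum there is $G_n^*$, and $n\in\cE(P,F)$ if and only if some minimizer has no infinite coordinate.

\smallskip\noindent{\sc Step 2} {\em (Shape of the minimizers).} By~\eqref{eq:tails}, the tuple $(z_1,\dots,z_{n-1},(+\infty,v_n))$ has distortion at most $(1+C/M)p_nf(u_n)^\rho\le2p_nf(u_n)^\rho$. Consider any minimizer and, for $i\le n$, a nearest codeword $(x_i,w_i)$ of $z_i$. Since $p_i\ge p_n$,
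\begin{equation}\label{eq:near}
\phi_f(u_i,x_i)+\phi_k(v_i,w_i)\le2^{1/\rho}f(u_n),\qquad i\le n .
\end{equation}
We take $u_n$ so large that the right-hand side is less than $\epsilon_n$ and less than $\min_{i<n}\phi_f(u_i,u_i+1)$. By~\eqref{eq:sep}, these $n$ codewords are distinct, so there are no others, and
\begin{equation}\label{eq:offset}
\phi_k(v_j,w_n)\ge\epsilon_n>f(u_n)\qquad\mbox{for }j>n .
\end{equation}
By {\bf P2}, $x_i\le u_i+1$ for $i<n$. For $0\le x\le u_n-1$ we have $\phi_f(u_n,x)=\int_x^{u_n}(u_n-t)f''(t)\dd t\ge ce^{-x}$. Hence~\eqref{eq:near} implies $x_n\ge u_n-C_0$.

If $n\ge2$, we may thus ensure that $x_n\ge u_{n-1}+2$. Then, for $i<n$ and $u\ge0$,
\[
\phi_f(u,x_i)-\phi_f(u,x_n)=\ell_{x_n}(u)-\ell_{x_i}(u)\ge\big(f'(u_{n-1}+2)-f'(u_{n-1}+1)\big)u-f(0).
\]
We take $u_{n+1}$ so large that this exceeds $\max_{B\times B}\phi_k$ for $u\ge u_{n+1}$. To sum up, only $x_n$ can be infinite, and $(x_n,w_n)$ is a nearest codeword of every $z_j$, $j\ge n$.

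\smallskip\noindent{\sc Step 3} {\em (Levels $n\in A$).} If $x_n=+\infty$, the atom $z_n$ alone costs at least $p_nf(u_n)^\rho$. On the other hand $\phi_f(u_j,u_n)\le|f'(u_n)|u_j$ for $j>n$. By~\eqref{eq:tails} with $\theta_n=1/M$,
\[
G_n(z_1,\dots,z_n)\le C\sum_{j>n}p_j\big(e^{-\rho u_n}u_j^\rho+1\big)\le\frac CM\,p_nf(u_n)^\rho<p_nf(u_n)^\rho .
\]
Hence $x_n$ is finite and $n\in\cE(P,F)$.

\smallskip\noindent{\sc Step 4} {\em (Levels $n\notin A$).} Suppose that $x:=x_n$ is finite. We have $x\ge1$ if $u_1$ is large. Replacing $(x,w_n)$ by $(+\infty,w_n)$ lowers the distortion by at least $\sum_{j\ge n}p_jd_j$, where
\[
d_j=\big(\alpha_j-\ell_x(u_j)\big)^\rho-\alpha_j^\rho,\qquad \alpha_j=f(u_j)+\phi_k(v_j,w_n).
\]
We will show that this sum is positive, which contradicts minimality.

By~\eqref{eq:offset}, $f(u_n)\le\alpha_j\le C$ for all $j\ge n$. Moreover $\ell_x(u_j)\le\ell_x(u_n)\le Ce^{-x}(1+|x-u_n|)$. By {\bf P1}, the sum $S$ of the absolute values of the negative terms is at most $Cp_n(1+|x-u_n|)e^{-x+(1-\rho)u_n}$. Since $x\ge u_n-C_0$, this yields
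\begin{equation}\label{eq:neg}
S\le C\,p_n\,e^{-\rho x}\qquad\mbox{and}\qquad S\le C\,e^{u_n}\,xe^{-x}.
\end{equation}
If $j>n$ and $u_j\ge3x$, then $-\ell_x(u_j)\ge c\,u_je^{-x}$, provided $u_1$ is large. Now $(\alpha+t)^\rho-\alpha^\rho\ge c\,(t\wedge t^\rho)$ for $t\ge0$ and $0\le\alpha\le C$. Therefore
\begin{equation}\label{eq:pos}
p_jd_j\ge c\,\theta_{j-1}\,p_{j-1}\,\min\big(u_j^{1-\rho}e^{-x},\,e^{-\rho x}\big).
\end{equation}
It remains to find one index $j$ for which this exceeds $S$.

\smallskip\noindent$\rhd$ If $x\le\log u_{n+1}$, take $j=n+1$. Then $p_jd_j\ge cMp_ne^{-\rho x}>S$.

\smallskip\noindent$\rhd$ If $x>\log u_{n+1}$, let $j$ be the least index greater than $n$ such that $x\le u_j^\beta$. By~\eqref{eq:u1}, $u_j\ge3x$ and $x\le e^{\beta x}$. As $1-\rho=2\beta$, \eqref{eq:pos} gives
\[
p_jd_j\ge\frac cM\,xe^{-x}\,\min\big(p_{j-1}u_j^\beta,\ p_{j-1}e^{\beta x}\big).
\]
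We check that both terms of the minimum are at least $M^2e^{u_n}$. For the first one this follows from~\eqref{eq:growth}. If $j=n+1$, the second one is larger than the first. If $j>n+1$, then $x>u_{j-1}^\beta$, and~\eqref{eq:u1} and~\eqref{eq:growth} give
\[
p_{j-1}e^{\beta x}\ge\frac{p_{j-2}}M\,u_{j-1}^{-\rho}\exp(\beta u_{j-1}^\beta)\ge p_{j-2}\,u_{j-1}^\beta\ge M^2e^{u_n}.
\]
Thus $p_jd_j\ge cMe^{u_n}xe^{-x}>S$ by~\eqref{eq:neg}.

\smallskip
Every minimizer therefore has $x_n=+\infty$, that is, $n\notin\cE(P,F)$.\cqfd

\section{Softplus divergence and $\log$-concave distributions: a critical tail rate}\label{sec:softplus}

Let $P$ have a $\log$-concave density $h$ on $\R$. Its tail rates are
\[
\lambda_\pm=\lim_{x\to\pm\infty}\frac{-\log h(x)}{|x|}\in(0,+\infty].
\]
For $\lambda>0$ we set
\[
\Psi(\lambda)=\int_\R K(s)\,e^{-\lambda s}\,\dd s,\qquad K(s)=(e^{-s}-1+s)^\rho-e^{-\rho s}.
\]
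One has $K(s)\sim s^\rho$ at $+\infty$ and $K(s)\sim-\rho|s|e^{(1-\rho)s}$ at $-\infty$. Hence $\Psi$ is continuous on $(0,1-\rho)$, tends to $+\infty$ at $0$ and to $-\infty$ at $1-\rho$, and $\Psi(1-\rho)=-\infty$. Since $K(s)$ has the sign of $s-1$, the function $e^\lambda\Psi(\lambda)$ is strictly decreasing on $(0,1-\rho)$. So $\Psi$ has a unique zero $\lambda_r\in(0,1-\frac r2)$.

\begin{thm}\label{thm:softplus}
Let $0<r<2$, let $F(x)=\log(1+e^{ax})/a$ with $a>0$, and let $P$ have a $\log$-concave density on $\R$.

\smallskip\noindent $(a)$ If $\lambda_+\wedge\lambda_->a\lambda_r$, then $\cE(P,F)=\N$.

\smallskip\noindent $(b)$ If $\lambda_+\wedge\lambda_-<a\lambda_r$, then $\cE(P,F)$ is finite.
\end{thm}

\noindent{\bf Examples.} Gaussian distributions have optimal quantizers at all levels, for every $a$. The Laplace distribution $\frac12e^{-|\xi|}\dd\xi$ has them at all levels if $a<1/\lambda_r$, and at finitely many levels only if $a>1/\lambda_r$. We do not treat the case of equality.

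\medskip\noindent{\em Proof.} By scaling, let $a=1$. There are two ideal codewords, $\pm\infty$, and by symmetry we only study $+\infty$. We replace $F$ by $f(\xi)=\log(1+e^{-\xi})$, so that this codeword is the minorant $0$. Note that
\begin{equation}\label{eq:flow}
f(\xi)^{\rho-1}\le2\,e^{(1-\rho)\xi_+}.
\end{equation}
Write $\lambda=\lambda_+$. If $\lambda>1-\rho$, then $\int Nf^{\rho-1}\dd P<+\infty$. By Lemma~\ref{lem:bary}$(b)$ and Proposition~\ref{prop:relax}$(c)$, no minimizer of $\overline G_n$ contains $+\infty$. We assume from now on that $\lambda\le1-\rho$.

\smallskip\noindent{\sc Step 1} {\em (Asymptotics).} For $t\in[-\infty,+\infty)$ and $x\ge0$, let
\[
\Delta_t(x)=\int_t^{+\infty}\!\big(\phi_f(\xi,x)^\rho-f(\xi)^\rho\big)h(\xi)\,\dd\xi,\qquad K_x(s)=e^{\rho x}\big(\phi_f(x+s,x)^\rho-f(x+s)^\rho\big).
\]
Then $K_x\to K$ pointwise as $x\to+\infty$. Since $|\ell_x(x+s)|\le e^{-x}(1+|s|)$, {\bf P1} and~\eqref{eq:flow} give
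\[
|K_x(s)|\le(1+s)^\rho\quad(s\ge0),\qquad 0\le-K_x(s)\le2(1+|s|)e^{(1-\rho)s}\quad(-x\le s\le0).
\]
The right derivative of $\log h$ decreases to $-\lambda$. Hence $h(x+s)/h(x)\to e^{-\lambda s}$. For large $x$, this ratio is at most $e^{-\lambda s}$ when $s\le0$ and at most $e^{-\lambda s/2}$ when $s\ge0$. For every $t\ge0$ we obtain
\begin{equation}\label{eq:limit}
\frac{e^{\rho x}}{h(x)}\,\Delta_t(x)=\int_{t-x}^{+\infty}K_x(s)\frac{h(x+s)}{h(x)}\,\dd s\longrightarrow\Psi(\lambda)\qquad\mbox{as }x\to+\infty .
\end{equation}
Here we use dominated convergence, and Fatou's lemma on $\{s\le0\}$ when $\lambda=1-\rho$.

\smallskip\noindent{\sc Step 2} {\em (The case $\lambda>\lambda_r$).} Suppose that a minimizer of $\overline G_n$ in $\overline\cT^n$ contains $+\infty$. This minorant has the largest slope, so its cell is, up to a negligible set, an interval $(t,+\infty)$. The integrand of $\Delta_t(x)$ is negative for $\xi\le x$. Hence $\Delta_t(x)\le\Delta_{t\vee0}(x)$, which is negative for large $x$ by~\eqref{eq:limit}. This contradicts Proposition~\ref{prop:relax}$(c)$. Arguing likewise at $-\infty$ proves $(a)$.

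\smallskip\noindent{\sc Step 3} {\em (The case $\lambda<\lambda_r$).} By {\bf P1} and~\eqref{eq:flow}, $\Delta_{-\infty}(x)-\Delta_0(x)=O(xe^{-x})$. This is $o(e^{-\rho x}h(x))$ because $\lambda<1-\rho$. By~\eqref{eq:limit}, $\Delta_{-\infty}$ is positive on some half-line $[x_0,+\infty)$. Lemma~\ref{lem:replace} shows that all the codewords of an optimal quantizer are less than $x_0$. By {\bf P2}, every $n\in\cE(P,F)$ then satisfies
\[
G_n^*\ge\int_{x_0}^{+\infty}\phi_f(\xi,x_0)^\rho h(\xi)\,\dd\xi>0 .
\]
Since $G_n^*\to0$, there are only finitely many such $n$, which proves $(b)$.\cqfd

\begin{thebibliography}{99}

\bibitem{AW} E.~F. Abaya and G.~L. Wise. On the existence of optimal quantizers. {\em IEEE Trans. Inform. Theory}, 28:937--940, 1982.

\bibitem{AST} A.~Aggarwal, B.~Schieber and T.~Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. {\em Discrete Comput. Geom.}, 12:263--280, 1994.

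\bibitem{BMDG} A.~Banerjee, S.~Merugu, I.~S. Dhillon and J.~Ghosh. Clustering with Bregman divergences. {\em J. Mach. Learn. Res.}, 6:1705--1749, 2005.

\bibitem{BP} G.~Boutoille and G.~Pag\`es. Optimal Bregman quantization: existence and uniqueness of optimal quantizers revisited. arXiv:2506.01746, 2025.

\bibitem{BPZ} G.~Boutoille and G.~Pag\`es. Zador Theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354, 2026.

\bibitem{Fischer} A.~Fischer. Quantization and clustering with Bregman divergences. {\em J. Multivariate Anal.}, 101:2207--2221, 2010.

\bibitem{GL} S.~Graf and H.~Luschgy. {\em Foundations of Quantization for Probability Distributions}. Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{GLP} S.~Graf, H.~Luschgy and G.~Pag\`es. Optimal quantizers for Radon random vectors in a Banach space. {\em J. Approx. Theory}, 144:27--53, 2007.

\bibitem{KW} M.~Kobayashi and K.~Watanabe. Generalized Dirichlet-process-means for $f$-separable distortion measures. {\em Neurocomputing}, 2021. arXiv:1901.11331.

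\bibitem{NMO} R.~Nock, A.~K. Menon and C.~S. Ong. A scaled Bregman theorem with applications. In {\em Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{PS} K.~P\"otzelberger and H.~Strasser. Clustering and quantization by MSP-partitions. {\em Statist. Decisions}, 19:331--371, 2001.

\bibitem{SG} M.~J. Sabin and R.~M. Gray. Global convergence and empirical consistency of the generalized Lloyd algorithm. {\em IEEE Trans. Inform. Theory}, 32:148--155, 1986.

\end{thebibliography}
\end{document}
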